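# STABLE PSEUDOMONOTONICITY AND THE GEOMETRY OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a single-valued demicontinuous mapping from a convex set with nonempty interior in a Banach space into the dual space. If $F-u$ is pseudomonotone for all $u$ in some ball, then $F$ is shown to be monotone unless the space carries a strongly monotone mapping. Such a space is shown to be superreflexive and of cotype 2. Among infinite-dimensional $L^p$ spaces, nonmonotone examples exist exactly for $1<p\le 2$. For locally Lipschitz $F$, all sets of translations that force monotonicity are determined. The method also shows that a variational inequality on a nonempty closed convex subset of any Banach space is solvable if its mapping is hemicontinuous and uniformly monotone of power $q<3$. This fails for $q=3$.

2020 *Mathematics subject classification*: primary 47H05, 49J40; secondary 46B10, 90C33.
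*Keywords and phrases*: stably pseudomonotone mapping, strongly monotone mapping, variational inequality, superreflexivity, cotype.

## 1. Introduction and preliminaries

In what follows, $X\ne\{0\}$ is a real Banach space, $B^*$ is the closed unit ball of $X^*$, $K$ is a nonempty convex subset of $X$, and $U$ is a nonempty subset of $X^*$. Mappings are single-valued except in Example 2. For $F:K\to X^*$, the *variational inequality problem* VIP$(F,K)$ asks for $x\in K$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. Put
$$m_F(x,y)=\langle F(x)-F(y),x-y\rangle .$$
The mapping $F$ is *monotone* if $m_F\ge0$. It is *uniformly monotone of power* $q\ge2$ if $m_F(x,y)\ge\lambda\|x-y\|^q$ for some $\lambda>0$, and *strongly monotone* if this holds with $q=2$.

We call $F$ *demicontinuous* if it is norm-to-weak\* continuous, and *hemicontinuous* if its restrictions to segments are. By the uniform boundedness principle, a demicontinuous mapping is locally bounded, so that $\langle F(x),w\rangle$ is jointly continuous in $(x,w)$. We say that $X$ *carries a strongly monotone mapping* if there is a demicontinuous strongly monotone mapping on some open ball of $X$.

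The mapping $F$ is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. It is *stably pseudomonotone* with respect to $U$ if $F-u$ is pseudomonotone for each $u\in U$. In that case no $u\in U$ and $x,y\in K$ satisfy
$$\langle F(y),y-x\rangle<\langle u,y-x\rangle<\langle F(x),y-x\rangle. \tag{1}$$

He and Ng [12] showed that stable pseudomonotonicity with respect to a suitable sequence can replace monotonicity in McLinden's characterization of strict feasibility [16]. Hypotheses of this kind were then used in Banach spaces [3, 10, 11]. Such results go beyond the monotone theory only when the hypothesis is really weaker than monotonicity, and our purpose is to decide when it is.

We say that $U$ *forces monotonicity* if every demicontinuous mapping on a convex set with nonempty interior that is stably pseudomonotone with respect to $U$ is monotone. By continuity it suffices to consider open convex sets. We call $U$ *projectively bounded* if there are $v\in X$ and $c\in\mathbb R$ such that
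$$|\langle u,v\rangle-c|\ge 1+\|u\|\quad\text{for all } u\in U. \tag{2}$$
Every bounded set has this property. Our main result is the following.

**THEOREM 2.5.** *Let $U$ have nonempty interior. Then $U$ fails to force monotonicity if and only if $U$ is projectively bounded and $X$ carries a strongly monotone mapping. Every space that carries such a mapping is superreflexive and has cotype 2.*

Thus an arbitrarily small ball forces monotonicity in every nonreflexive space, and in infinite-dimensional $L^p$ for $p>2$. Theorem 2.7 treats arbitrary sets $U$. It classifies them for demicontinuous mappings in spaces carrying a strongly monotone mapping, including $\mathbb R^n$, and for locally Lipschitz mappings in all Banach spaces.

The question which translations imply monotonicity goes back to He [9], who used all translations. Isac and Motreanu [13] and Hadjisavvas [6] reduced these to a straight line not orthogonal to $K$; see also [8]. The theorem of [6] needs neither continuity nor interior points. In all these results $U$ is unbounded and the geometry of the space plays no part.

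For gradients, the link between uniform convexity of a function and renorming is known [1]. A monotone mapping need not have a potential, and the answer then changes. Theorem 2.3 shows that uniform monotonicity of power $q<3$ on a closed convex set makes its bounded closed convex subsets weakly compact. For such mappings, reflexivity can therefore be dropped from the existence theorem of Hartman and Stampacchia [7]. Example 1 shows that the exponent 3 is sharp. The proof starts from James's sequences [14]. Its use of Ramsey's theorem together with averaging is modelled on the treatment of norms by Brunel and Sucheston [2].

**LEMMA 1.1.** *If $U$ does not force monotonicity, then $U$ is projectively bounded.*

PROOF. Let $F$ be demicontinuous on an open convex set, stably pseudomonotone with respect to $U$, and not monotone. Choose $x$, $v$ and $c$ with $\langle F(x+v),v\rangle<c<\langle F(x),v\rangle$. For some $\kappa>0$, these inequalities persist for all $(v',c')$ with $\|v'-v\|\le\kappa$ and $|c'-c|\le\kappa$. By (1), $\langle u,v'\rangle\ne c'$ for all such pairs and all $u\in U$. Hence $|\langle u,v\rangle-c|\ge\kappa(1+\|u\|)$, and we divide by $\kappa$. □

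Some further terminology is needed. For a continuous seminorm $\nu$ on $X$, put $\nu^*(u)=\sup\{\langle u,w\rangle\mid \nu(w)\le1\}$. We call $U$ *projectively bounded for* $\nu$ if (2) holds with $\nu^*(u)$ in place of $\|u\|$. The seminorm is *Hilbertian* if $\nu^2$ is a quadratic form.

A space is *superreflexive* if all its ultrapowers are reflexive. It has *cotype 2* if, for some constant $C$, all finite families satisfy $\sum\|w_i\|^2\le C\,\mathbb E\|\sum s_iw_i\|^2$, where the $s_i$ are independent standard Gaussian variables. This is equivalent to the usual definition with random signs [4, Chapter 12].

Finally, $Z$ denotes the space of step functions in $L^1=L^1[0,1]$ with integral zero. For $h\in Z$, $t\in[1/4,1/2]$ and $0<\varepsilon<1/4$, let $h_{t,\varepsilon}(r)=h((r-t)/\varepsilon)$ on $[t,t+\varepsilon]$, and let $h_{t,\varepsilon}=0$ elsewhere. We fix a smooth probability density $\omega$ supported in $[1/4,1/2]$.

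## 2. Main results

**PROPOSITION 2.1.** *Let $U$ be projectively bounded for a continuous seminorm $\nu$. Let $A$ be a demicontinuous mapping on a ball about $0$ with $m_A(x,y)\ge\nu(x-y)^2$ and $\nu^*(A(x))\le M<\infty$. Then on some ball there is a demicontinuous nonmonotone mapping that is stably pseudomonotone with respect to $U$. It is affine if $A$ is linear.*

PROOF. Take $v$ and $c$ as in the definition. We may assume $v\neq0$: if $v=0$, then $\nu^*$ is bounded on $U$, and any $v$ will do after $c$ is enlarged. Choose $\ell\in X^*$ with $\ell(v)=1$, put $Px=x-\ell(x)v$, and take $\eta>0$ with $\eta^2+\eta(M+1)<1$. On a small ball about $0$ on which $|\ell|\le1$, define
$$F(x)=\big(c-\eta^2\ell(x)\big)\ell+P^*A(Px).$$
Since $m_F(0,tv)=-\eta^2t^2$, this mapping is not monotone.

The implication defining pseudomonotonicity of $F-u$ is automatic when $m_F(x,y)\ge0$. Suppose that $m_F(x,y)<0$, and put $w=y-x$. From $m_F(x,y)\ge\nu(Pw)^2-\eta^2\ell(w)^2$ we obtain $w=\ell(w)(v+e)$, where $\ell(w)\ne0$, $\ell(e)=0$ and $\nu(e)<\eta$. For $u\in U$ and every $z$ in the ball,
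$$\langle F(z)-u,v+e\rangle=\big(c-\langle u,v\rangle\big)-\eta^2\ell(z)+\langle A(Pz)-u,e\rangle .$$
The last two terms have total modulus at most $\eta^2+\eta(M+\nu^*(u))<1+\nu^*(u)$. Thus $\langle F(z)-u,w\rangle$ is nonzero and its sign does not depend on $z$. The implication holds in this case too. □

The next lemma finds places where $m_A$ vanishes to third order. It does not require continuity of $A$.

**LEMMA 2.2.** *Let $C\subset X$ be bounded, closed, convex and not weakly compact. Let $A:C\to X^*$ be bounded and satisfy $m_A(x,y)\ge-L\|x-y\|^2$ for some $L\geq0$. Then there are uniformly bounded linear operators $T_N:L^1\to X$ taking probability densities into $C$, a norm $\|\cdot\|_0$ on $Z$, and a constant $B$ with the following properties for $0<\varepsilon<1/4$.*

(a) *For $h\in Z$ and $t\in[1/4,1/2]$, $\lim_N\|T_Nh_{t,\varepsilon}\|=\varepsilon\|h\|_0$.*

(b) *For $g,h\in Z$ with $\|g\|_\infty,\|h\|_\infty<1$, the limit below exists for each $t\in[1/4,1/2]$, is measurable in $t$, and satisfies*
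$$\int\lim_N m_A\big(T_N(1+g_{t,\varepsilon}),\,T_N(1+h_{t,\varepsilon})\big)\,\omega(t)\,dt\le B\varepsilon^3 .$$

PROOF. *Step 1: a James sequence.* Take $x^{**}\notin X$ in the weak\* closure of $C$ in $X^{**}$, and let $0<\theta<\operatorname{dist}(x^{**},X)$. The restriction of $x^{**}$ to the annihilator of any finite subset of $X$ has norm greater than $\theta$. We can therefore choose alternately $x_k^*\in B^*$ with $x^{**}(x_k^*)=\theta$, and $x_k\in C$, so that
$$\langle x_k^*,x_i\rangle=0\quad(i<k),\qquad |\langle x_k^*,x_i\rangle-\theta|<1/i\quad(i\ge k). \tag{3}$$

*Step 2: a discretization that almost commutes with changes of variable.* Let $\Gamma$ be the group of increasing piecewise linear homeomorphisms of $[0,1]$ with finitely many pieces. Let $\Gamma_0$ be the countable subgroup of those whose graphs have rational vertices. The derivative of any element of $\Gamma$ is an $L^1$ limit of derivatives of elements of $\Gamma_0$.

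Each $\gamma\in\Gamma$ acts isometrically on $L^1$ by $\gamma_*h=(h\circ\gamma^{-1})(\gamma^{-1})'$. Moreover,
$$\gamma_j'\to\gamma'\ \text{in }L^1\quad\text{implies}\quad(\gamma_j)_*h\to\gamma_*h\ \text{in }L^1. \tag{4}$$
Indeed, the inverse isometries $h\mapsto(h\circ\gamma_j)\gamma_j'$ converge on continuous functions, hence strongly, and (4) follows.

Let $\mathcal I$ be the set of nondegenerate closed subintervals of $[0,1]$ with rational endpoints. Order it lexicographically, first by left and then by right endpoint. The group $\Gamma_0$ preserves this order, and it acts on the basis of $\ell^1(\mathcal I)$ by $\gamma e_I=e_{\gamma I}$.

Let $p_1,p_2,\dots$ be the primes, and put
$$\Lambda_N=\{p_1^{k_1}\cdots p_N^{k_N}\mid N\le k_i<2N\}.$$
Any given positive integer divides all members of $\Lambda_N$ when $N$ is large. Also, $|r\Lambda_N\triangle\Lambda_N|/|\Lambda_N|\to0$ for every positive rational $r$. With $I_{n,j}=[(j-1)/n,j/n]$, define contractions from $L^1$ to $\ell^1(\mathcal I)$ by
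$$D_nh=\sum_{j=1}^n\Big(\int_{I_{n,j}}h\Big)e_{I_{n,j}},\qquad R_N=\frac1{|\Lambda_N|}\sum_{n\in\Lambda_N}D_n .$$
We claim that
$$\|\gamma R_Nh-R_N\gamma_*h\|_1\to0\quad\text{for }\gamma\in\Gamma_0,\ h\in L^1. \tag{5}$$
By linearity we may suppose that $h$ is supported on an interval $J\in\mathcal I$ on which $\gamma$ is affine with slope $r$. For large $N$ and all $n\in\Lambda_N$, the number $n/r$ is an integer, $J$ is a union of cells $I_{n,j}$, and $\gamma$ maps these onto the cells $I_{n/r,j}$ contained in $\gamma J$. Hence $\gamma D_nh=D_{n/r}\gamma_*h$. The norm in (5) is then at most $\|h\|_1|r^{-1}\Lambda_N\triangle\Lambda_N|/|\Lambda_N|$, which proves the claim.

*Step 3: Ramsey's theorem.* Let $\mathcal J_N=\{I_{n,j}\mid n\in\Lambda_N,\ 1\le j\le n\}$. For a strictly increasing map $\tau:\mathcal J_N\to\mathbb N$, put
$$T_\tau h=\sum_{I\in\mathcal J_N}(R_Nh)_I\,x_{\tau(I)} .$$
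These operators are uniformly bounded and take probability densities into $C$. Associate with $\tau$ the two functions
$$h\mapsto\|T_\tau h\|,\qquad h\mapsto\langle A(T_\tau1),T_\tau h\rangle \tag{6}$$
on the unit ball of $L^1$. They are uniformly bounded and uniformly Lipschitz functions of the finite-dimensional vector $R_Nh$. For fixed $N$ they therefore form a totally bounded family in the supremum norm.

The map $\tau$ is determined by its range, a set of $|\mathcal J_N|$ integers. By Ramsey's theorem there is an infinite set $M_N\subset\{N,N+1,\dots\}$ such that each function in (6) varies by at most $1/N$, in the supremum norm, as $\tau$ ranges over the maps with values in $M_N$.

Enumerate $\Gamma_0$ as $\gamma_1=\mathrm{id},\gamma_2,\dots$, and choose a strictly increasing map $\sigma:\bigcup_{j\le N}\gamma_j\mathcal J_N\to M_N$. For $\gamma\in\{\gamma_1,\dots,\gamma_N\}$ put $T_N^\gamma=T_{\sigma\circ\gamma}$, and put $T_N=T_N^{\mathrm{id}}$. By (5),
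$$\|T_N^\gamma h-T_N\gamma_*h\|\to0. \tag{7}$$
Since $L^1$ is separable, we may pass to a subsequence along which
$$|h|:=\lim_N\|T_Nh\|,\qquad \alpha(h):=\lim_N\langle A(T_N1),T_Nh\rangle$$
exist for all $h\in L^1$. Here $|\cdot|$ is a continuous seminorm, and $\alpha(h)=\int ah$ for a bounded Borel function $a$. By the choice of $M_N$, both limits are unchanged if $T_N$ is replaced throughout by $T_N^\gamma$.

In particular, (7) gives $|\gamma_*h|=|h|$ for $\gamma\in\Gamma_0$, and (4) extends this to $\Gamma$. Given $0<r<1$ and large $N$, let $k$ be the least of the labels $\sigma(I)$ with $I\in\mathcal J_N$ and $\min I\ge r$. Then (3) gives $\langle x_k^*,T_Nh\rangle\to\theta\int_r^1h$. Thus $|h|=0$ only if $h=0$.

For fixed $h\in Z$, the functions $\varepsilon^{-1}h_{t,\varepsilon}$ lie in a single $\Gamma$-orbit. Their common norm defines $\|h\|_0$, and (a) follows.

*Step 4: identification of the limit.* We show that
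$$\lim_N\langle A(T_N\gamma'),T_Nh\rangle=\alpha(\gamma_*h)=\int_0^1a(\gamma(r))h(r)\,dr\qquad(\gamma\in\Gamma,\ h\in Z). \tag{8}$$
Let $\beta\in\Gamma_0$ and $y_N=T_N^{\beta^{-1}}1\in C$. By (7), $\|y_N-T_N\beta'\|\to0$, and for every $f\in L^1$,
$$\langle A(y_N),T_Nf\rangle=\langle A(y_N),T_N^{\beta^{-1}}\beta_*f\rangle+o(1)\to\alpha(\beta_*f).$$
The lower bound for $m_A(y_N,T_N\gamma')$ therefore yields
$$\limsup_N\langle A(T_N\gamma'),T_N(\beta'-\gamma')\rangle\le\alpha\big(\beta_*(\beta'-\gamma')\big)+L|\beta'-\gamma'|^2 .$$
By (4) and the boundedness of $A$, this extends to all $\beta\in\Gamma$. Take $\beta'=\gamma'+sh$ with small $s>0$, divide by $s$, and let $s\to0$, using (4) again. We obtain $\limsup_N\langle A(T_N\gamma'),T_Nh\rangle\le\alpha(\gamma_*h)$. Replacing $h$ by $-h$ proves (8).

*Step 5: the third-order estimate.* Let $g,h$ be as in (b), put $d=g-h$, and write $\hat g(r)=\int_0^rg$. By (8), the limit in (b) equals
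$$\varepsilon\int_0^1\Big[a\big(t+\varepsilon(r+\hat g(r))\big)-a\big(t+\varepsilon(r+\hat h(r))\big)\Big]d(r)\,dr .$$
The function $b(s)=\int a(t+s)\omega(t)\,dt$ is smooth on $[0,1/4]$, and the integral in (b) equals
$$\varepsilon\int_0^1\Big[b\big(\varepsilon(r+\hat g(r))\big)-b\big(\varepsilon(r+\hat h(r))\big)\Big]d(r)\,dr .$$
Both arguments of $b$ lie in $[0,\varepsilon]$. Expand $b$ at $0$. The constant terms cancel. The linear terms contribute $\varepsilon^2b'(0)\int_0^1\hat d(r)\,d(r)\,dr$, which is zero because $\hat d(0)=\hat d(1)=0$. The remainder is at most $2\varepsilon^3\max|b''|$. □

**THEOREM 2.3.** *Let $K$ be a nonempty closed convex subset of a Banach space, and let $A:K\to X^*$ be uniformly monotone of power $q$, where $2\le q<3$. Then every bounded closed convex subset of $K$ is weakly compact. If $A$ is also hemicontinuous, then* VIP$(A,K)$ *has exactly one solution.*

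PROOF. Let $m_A(x,y)\ge\lambda\|x-y\|^q$, and suppose that a bounded closed convex set $C\subset K$ is not weakly compact. By Baire's theorem, for some $M$ the closure of $\{x\in C\mid\|A(x)\|\le M\}$ has an interior point relative to $C$. It therefore contains a homothetic copy $C'$ of $C$.

For each $x\in C'$ choose $z_n\to x$ with $\|A(z_n)\|\le M$, and let $\tilde A(x)$ be the weak\* limit of $A(z_n)$ along a fixed free ultrafilter. Then $\tilde A$ is bounded on $C'$ and $m_{\tilde A}(x,y)\ge\lambda\|x-y\|^q$. Apply Lemma 2.2 to $\tilde A$, with $g=0$ and $h\ne0$. It gives $\lambda\varepsilon^q\|h\|_0^q\le B\varepsilon^3$ for all small $\varepsilon$, which is impossible.

The rest is the classical argument. Fix $x_0\in K$ and $R>0$ with $\lambda R^{q-1}>\|A(x_0)\|$. The set $C=\{x\in K\mid\|x-x_0\|\le R\}$ is weakly compact. For a convex combination $x=\sum t_iy_i$ of points of $C$,
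$$\sum_i t_i\langle A(y_i),y_i-x\rangle=\tfrac12\sum_{i,j}t_it_jm_A(y_i,y_j)\ge0 .$$
Hence the weakly closed sets $\{x\in C\mid\langle A(y),y-x\rangle\ge0\}$, $y\in C$, satisfy the Knaster–Kuratowski–Mazurkiewicz covering condition and have a common point $x$ [5]. Replacing $y$ by $x+t(y-x)$ and letting $t\to0+$ shows that $x$ solves VIP$(A,C)$.

It follows that $\lambda\|x-x_0\|^q\le\|A(x_0)\|\|x-x_0\|$, so $\|x-x_0\|<R$ and $x$ solves VIP$(A,K)$. Two solutions $x,y$ satisfy $m_A(x,y)\le0$ and so coincide. □

We return to stable pseudomonotonicity. If $F$ is stably pseudomonotone with respect to $B^*$, then (1) and the Hahn–Banach theorem give the following:
$$t\mapsto\langle F(x+tw),w\rangle\ \text{ is nondecreasing on every interval on which its modulus is at most }\|w\|. \tag{9}$$

**LEMMA 2.4.** *If $B^*$ does not force monotonicity, then $X$ is reflexive.*

PROOF. Let $F$ be demicontinuous on an open convex set and stably pseudomonotone with respect to $B^*$, with $m_F(x_0,x_0+v)<0$. Choose $r,c_0>0$ and $M\ge1$ such that $F$ is defined and $\|F\|\le M$ on the $3r$-neighbourhood $V$ of $[x_0,x_0+v]$, and
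$$\langle F(x_0+z+v)-F(x_0+z),v\rangle\le-c_0\quad\text{for }\|z\|<3r. \tag{10}$$
Put $\delta=1/(6M)$ and fix $k$ with $(k-64M^2)\delta^2\ge256M^2+1$. Call $w_1,\dots,w_k\in X$ *admissible* if $\|w_i\|\ge1$ for all $i$ and $\|\sum s_iw_i\|\le2\|s\|_2$ for all $s\in\mathbb R^k$.

Write $Q_F(w)=\partial_w\langle F,w\rangle$. Inequalities between such derivatives are meant in the sense of distributions, on every translate of any finite-dimensional subspace $E$ containing the directions involved. We claim that on $V$,
$$\sum_{i=1}^kQ_F(w_i)+Q_F(y)\ge0\quad\text{for admissible }(w_i)\text{ and }\|y\|\le1. \tag{11}$$

On a translate of $E$, regard $F$ as a continuous $E^*$-valued mapping and mollify it. Let $Q$ be the quadratic form of the derivative of the mollified mapping at a point $x$, and put $p=F(x)$. If the mollifier has small enough support, locally uniformly in $x$, then (9) shows that
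$$Q(w)\ge0\quad\text{whenever } w\in E \text{ and } |\langle p,w\rangle|\le\|w\|/2 .$$
Let $\mu\ge0$ be the maximum of $-Q$ on the unit ball of $E$, attained at $y_0$.

If $|\langle p,w_i\rangle|\le1/4$, then $|\langle p,w_i\pm\delta y_0\rangle|\le5/12\le\|w_i\pm\delta y_0\|/2$. Adding the two inequalities $Q(w_i\pm\delta y_0)\ge0$ gives $Q(w_i)\ge\delta^2\mu$. Since $\sum\langle p,w_i\rangle^2\le4M^2$, there are at most $64M^2$ other indices, and for them $Q(w_i)\ge-4\mu$. By the choice of $k$, $\sum Q(w_i)\ge\mu\ge-Q(y)$. Removing the mollification proves (11).

Suppose now that $X$ is not reflexive. By Dvoretzky's theorem [4, Chapter 19], every infinite-dimensional normed space contains $k$ vectors $e_i$ with
$$\tfrac43\|s\|_2\le\Big\|\sum s_ie_i\Big\|\le\tfrac53\|s\|_2\qquad(s\in\mathbb R^k). \tag{12}$$
Choose such vectors in $X$, and a smooth probability density $\rho$ on $\mathbb R^k$ supported in $\{\|s\|_2\le r/2\}$. For $\|z\|<2r$ define the weak\* integral
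$$G(z)=\int_{\mathbb R^k}\int_0^1F\Big(x_0+z+tv+\sum s_ie_i\Big)\rho(s)\,dt\,ds .$$
The mapping $G$ is bounded and demicontinuous, and it inherits (11). By (10), $Q_G(v)\le-c_0$. Moving the derivative onto $\rho$ gives $|Q_G(e_i)|\le2M\|\partial_i\rho\|_1$.

We use (11) for $G$ in two ways. Taking $w_i=e_i$ shows that $Q_G(y)\ge-L$ for all $\|y\|\le1$, with $L$ independent of $y$. Hence $m_G(x,y)\ge-L\|x-y\|^2$.

Taking $y=v/\|v\|$ shows that $\sum Q_G(w_i)\ge c_1:=c_0/\|v\|^2$ for every admissible family. Write $Ws=\sum s_iw_i$ and $S_i=\{s\in[0,1]^k\mid s_i=0\}$. Integration over a cube, justified by mollification, gives
$$\sum_{i=1}^k\int_{S_i}m_G\big(x+\lambda Ws,\ x+\lambda Ws+\lambda w_i\big)\,ds\ge c_1\lambda^2 \tag{13}$$
whenever $\lambda>0$ and $x+\lambda W[0,1]^k$ lies in the domain of $G$.

Apply Lemma 2.2 to $G$ on $C=\{z\mid\|z\|\le r\}$. Choose $h_1,\dots,h_k$ satisfying (12) in $(Z,\|\cdot\|_0)$, and $\eta>0$ with $\eta\sum\|h_i\|_\infty<1$. Fix $t$ and $\varepsilon$. The convergence in (a) is uniform on bounded subsets of the span of the $h_i$. Thus the vectors $w_i=\varepsilon^{-1}T_N(h_i)_{t,\varepsilon}$ are admissible for large $N$.

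In (13) take $x=T_N1$ and $\lambda=\varepsilon\eta$. The points of the cube are then
$$T_N\Big(1+\big(\eta\textstyle\sum s_ih_i\big)_{t,\varepsilon}\Big)\in C .$$
Let $N\to\infty$, using dominated convergence, and then integrate against $\omega(t)$. Fubini's theorem and (b) give $c_1\eta^2\varepsilon^2\le kB\varepsilon^3$ for all small $\varepsilon$, a contradiction. □

**THEOREM 2.5.** *Let $U$ have nonempty interior. Then $U$ fails to force monotonicity if and only if $U$ is projectively bounded and $X$ carries a strongly monotone mapping. Every space that carries such a mapping is superreflexive and has cotype 2.*

PROOF. Sufficiency follows from Proposition 2.1 with $\nu=\|\cdot\|$, since demicontinuous mappings are locally bounded.

Conversely, let $F$ be demicontinuous on an open convex set $K$, stably pseudomonotone with respect to $U$, and not monotone. By Lemma 1.1, $U$ is projectively bounded. After subtracting a constant from $F$ and rescaling, we may suppose that $B^*\subset U$. By Lemma 2.4, $X$ is reflexive.

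Let $D$ be the set of points of $K$ that have no neighbourhood on which $F$ is monotone. It is closed in $K$, hence completely metrizable. It is nonempty, because a locally nondecreasing function on an interval is nondecreasing.

Namioka's theorem [17] states that a separately continuous real function on the product of a complete metric space and a compact Hausdorff space $Y$ is jointly continuous on $\{x_0\}\times Y$ for a dense set of points $x_0$. Apply it to $\langle F(x),w\rangle$, with $x\in D$ and $w$ in the weakly compact unit ball of $X$. We obtain $x_0\in D$ and an open ball $V\subset K$ about $x_0$ such that, with $p=F(x_0)$,
$$\|F(x)-p\|\le1/4\quad\text{for }x\in V\cap D .$$
We may also assume that $F$ is bounded on $V$.

Call $w$ *good* if $|\langle p,w\rangle|\le\|w\|/2$. For good $w\neq0$, the function $\langle F,w\rangle$ is nondecreasing along every segment in $V$ with direction $w$. Near a point outside $D$ this holds by the definition of $D$. At a point of $D$ the function has modulus at most $3\|w\|/4$, so near that point it holds by continuity and (9).

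Since $x_0\in D$, there are $x_1,x_1+v\in V$ with $m_F(x_1,x_1+v)<0$. The vector $v$ is not good, so $\langle p,v\rangle\ne0$. For sufficiently small $r,c_0>0$, the mapping
$$G(z)=\int_0^1F(x_1+z+tv)\,dt,\qquad\|z\|<r,$$
is demicontinuous and satisfies $\partial_v\langle G,v\rangle\le-c_0$. Moreover, $m_G(y,y')\ge0$ whenever $y-y'$ is good.

For any mapping, and any four points with $y_1+y_3=y_2+y_4$, expansion gives
$$m(y_1,y_3)+m(y_2,y_4)=m(y_1,y_2)+m(y_2,y_3)+m(y_3,y_4)+m(y_4,y_1). \tag{14}$$
Let $z,w\in\ker p$ have norm less than $r/2$. Put $\delta=(2|\langle p,v\rangle|+\|v\|)^{-1}$ and $s=\delta\|w\|$. Then $w\pm sv$ are good and $\|sv\|\le\|w\|$. Applying (14) to the points $z\pm w$ and $z\pm sv$, we find
$$m_G(z-w,z+w)\ge-m_G(z-sv,z+sv)\ge4c_0\delta^2\|w\|^2 .$$
Let $P$ be the projection onto $\ker p$ along $v$. It follows that $x\mapsto P^*G(Px)+\langle p,x\rangle p$ is demicontinuous and strongly monotone on a ball about $0$. This proves the equivalence.

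For the last assertion, we may suppose after translation and rescaling that $A$ is demicontinuous on $\{\|x\|<2\}$, with $\|A\|\le M$ and $m_A(x,y)\ge\|x-y\|^2$. Let $Y$ be an ultrapower of $X$. For each $y$ in its closed unit ball choose a representative $(y_i)$ with $\|y_i\|\le1$. Define $\langle\tilde A(y),(z_i)\rangle=\lim\langle A(y_i),z_i\rangle$, the limit being taken along the ultrafilter. Then $\tilde A$ is strongly monotone, so $Y$ is reflexive by Theorem 2.3. Thus $X$ is superreflexive.

Finally, let $Ws=\sum_{i=1}^ns_iw_i$, let $\varphi$ be the standard Gaussian density on $\mathbb R^n$, and normalize so that $\int\|Ws\|^2\varphi\,ds=1/4$. Since $\|W^*x^*\|_2^2=\int\langle x^*,Ws\rangle^2\varphi\,ds$, we have $\|W\|\le1/2$. The function $\chi(s)=\max\{1-\|Ws\|,0\}$ therefore satisfies $\|\nabla\chi\|_2\le1/2$ almost everywhere, and $\int\chi\varphi\,ds\ge1/2$.

On $\{\|Ws\|<2\}$, the field $W^*A(Ws)$ has distributional divergence at least $\sum\|w_i\|^2$. Integration by parts against $\chi\varphi$ gives
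$$\frac12\sum\|w_i\|^2\le\int_{\|Ws\|\le1}\Big(\chi\,\langle A(Ws),Ws\rangle-W^*A(Ws)\cdot\nabla\chi\Big)\varphi\,ds\le\frac M2+\frac M4 .$$
Hence $X$ has cotype 2. □

**COROLLARY 2.6.** *If $X$ is a Banach lattice, then a ball in $X^*$ fails to force monotonicity if and only if $X$ is superreflexive and has cotype 2. For infinite-dimensional $L^p$, this happens exactly when $1<p\le2$.*

PROOF. Necessity is contained in Theorem 2.5. A superreflexive lattice of cotype 2 is 2-concave and $r$-convex for some $r>1$. It therefore has an equivalent uniformly smooth norm whose modulus of convexity has power type 2 [15, Section 1.f]. The duality mapping of that norm is continuous and strongly monotone [18], so Theorem 2.5 applies. The last assertion follows because infinite-dimensional $L^p$ is superreflexive exactly for $1<p<\infty$ and has cotype 2 exactly for $p\le2$. □

**THEOREM 2.7.** *Let $U$ be any nonempty subset of $X^*$.*

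(a) *If $X$ carries a strongly monotone mapping, then $U$ forces monotonicity if and only if it is not projectively bounded.*

(b) *In any Banach space $X$, there is a nonmonotone locally Lipschitz mapping on an open convex set that is stably pseudomonotone with respect to $U$ if and only if $U$ is projectively bounded for some continuous Hilbertian seminorm. The mapping can then be chosen affine. For $U=B^*$, this happens exactly when $X$ is isomorphic to a Hilbert space.*

PROOF. Part (a) follows from Lemma 1.1 and Proposition 2.1. Sufficiency in (b) follows from Proposition 2.1, with $A$ the symmetric operator of the form $\nu^2$, for which $\nu^*(Ax)\le\nu(x)$.

For necessity, let $F$ be such a mapping and take $x,v,c,\kappa$ from the proof of Lemma 1.1. Then $d(u):=|\langle u,v\rangle-c|\ge\kappa$ on $U$. The segment $[x,x+v]$ contains a subsegment along which $\langle F,v\rangle$ passes from $c+\kappa/2$ to $c-\kappa/2$ and stays between these values. Choose a neighbourhood $V$ of that subsegment on which $F$ is bounded and Lipschitz and $|\langle F,v\rangle-c|<\kappa$.

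Let $E\ni v$ be a finite-dimensional subspace, and regard $F$ as an $E^*$-valued mapping on $V\cap(x+E)$. Apply the theorems of Rademacher and Fubini to nearby parallel segments. They give a point $z$ of differentiability at which the quadratic form $Q$ of the derivative satisfies $Q(v)\le-\kappa/2$. Write $Q(\cdot,\cdot)$ for the associated symmetric bilinear form.

For $u\in U$ we have $0<|\langle u-F(z),v\rangle|\le2d(u)$. Given $w\in E$, put
$$\xi=\frac{\langle u-F(z),w\rangle}{\langle u-F(z),v\rangle}.$$
Since $\langle F(z)-u,w-\xi v\rangle=0$, the impossibility of (1) gives $Q(w-\xi v)\ge0$. Hence
$$\frac\kappa2\xi^2\le Q(w)-2\xi Q(w,v)\le Q(w)+\frac\kappa4\xi^2+\frac4\kappa Q(w,v)^2 .$$
As $\langle u,w\rangle^2\le2\langle F(z),w\rangle^2+8d(u)^2\xi^2$, we obtain $\langle u,w\rangle^2\le d(u)^2H_E(w)$, where
$$H_E(w)=2\kappa^{-2}\langle F(z),w\rangle^2+32\kappa^{-1}Q(w)+128\kappa^{-2}Q(w,v)^2 .$$

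The quadratic forms $H_E$ are therefore nonnegative, and they are bounded independently of $E$. Take their pointwise limit along an ultrafilter refining the order filter of the subspaces $E$. This limit is $\nu^2$ for a continuous Hilbertian seminorm $\nu$, and $\nu^*(u)\le d(u)$. Thus $1+\nu^*(u)\le(1+\kappa^{-1})d(u)$, so $U$ is projectively bounded for $\nu$.

Finally, $B^*$ is projectively bounded for $\nu$ exactly when $\nu^*$ is bounded on $B^*$, that is, when $\nu$ is an equivalent norm. □

For instance, in $\mathbb R^n$ with $n\ge2$, the lattice $\mathbb Z^n$ forces monotonicity although it contains no line. No subset of a pointed closed convex cone does so, and neither does the convergent sequence used in [12].

We have not decided whether, outside the class of lattices, a space carrying a strongly monotone mapping must have an equivalent norm with modulus of convexity of power type 2.

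Two examples mark the limits of the results. The first shows that both conclusions of Theorem 2.3 fail for $q=3$. The second shows that Theorem 2.5 does not extend to upper semicontinuous set-valued mappings.

**EXAMPLE 1.** Let $X=C[0,1]$, and let $K$ be the bounded closed convex set of nondecreasing $f\in X$ with $f(0)=0$ and $f(1)=1$. It is not weakly compact, as the functions $t^n$ show. Define
$$\langle A(f),h\rangle=\int_0^1h\,d(f^2).$$
Then $\|A(f)\|=1$, and $A$ is demicontinuous by Helly's theorem. For $f,g\in K$ and $h=f-g$, integration by parts leads to an expression of Cramér–von Mises type:
$$m_A(f,g)=\frac12\int_0^1h^2\,d(f+g)\ge\frac12\int_0^1h^2\,|dh|=\frac16\operatorname{Var}(h^3)\ge\frac13\|h\|_\infty^3 .$$
Yet VIP$(A,K)$ has no solution, since for each $f\in K$ we have $f^2\in K$ and $\langle A(f),f^2-f\rangle=-1/6$.

**EXAMPLE 2.** In any $X$, put $F(x)=2\,\partial\|\cdot\|(x)$ for $x\ne0$, and $F(0)=3B^*$. This mapping is norm-to-weak\* upper semicontinuous, with nonempty weak\* compact convex values. It is monotone on $X\setminus\{0\}$. Also, $\langle y^*-u,y\rangle\ge\|y\|>0$ for $y\ne0$, $y^*\in F(y)$ and $u\in B^*$. Hence $F-u$ is pseudomonotone, in the set-valued sense of [12], for every $u\in B^*$. However, for such $y$ and $y^*$ we have $\frac32y^*\in F(0)$ and $\langle y^*-\frac32y^*,y\rangle<0$, so $F$ is not monotone.
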